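# WHICH MATCHING FUNCTIONS CAN BE MADE OPTIMAL BY RE-ENCODING THE INPUT?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fairness Through Matching (FTM) screens group-fair models by requiring similar predictions for individuals paired by the optimal transport (OT) map. This map depends on how the input is encoded. We ask what remains of the criterion when the encoder can be chosen freely, provided that it is lossless and blind to the sensitive attribute. If the two groups have the same input distribution, the OT map is always the identity. If they differ at all, every matching function can be approximated by appending one polynomial feature, and the criterion reduces to strong demographic parity. For groups that differ by a density perturbation of size $\epsilon$, the Lipschitz constant required of the new feature has exact order $1/\epsilon$. We also characterize the invertible matching functions that can be made exactly optimal, and the classifiers that can be made to pass the criterion exactly.

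## 1 INTRODUCTION

Models used in lending, hiring and admissions are often required to give similar outcomes to different sensitive groups. This requirement can be met in unacceptable ways, for instance by accepting the strong applicants of one group and the weak applicants of the other (Dwork et al., 2012). *Fairness Through Matching* (FTM; Anonymous, n.d.; Kim et al., 2025) was designed to exclude such models. It attaches a matching function to every group-fair model and keeps the models whose matching function is close to the OT map.

The OT map is computed from distances between encoded inputs, and someone has to choose the encoding. The FTM experiments, for example, rescale one-hot vectors before computing the cost. The aim of this paper is to answer the resulting question: **can an unreasonable matching function become the OT map after the input is re-encoded?**

The question is trivial if the encoder sees the sensitive attribute, since it can then give matched individuals the same code. We therefore require one injective encoder for both groups. Such an encoder neither loses information nor makes the groups easier to distinguish. When the groups overlap, each point is both a source and a target of the matching, and a single code must serve both roles.

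**Main contributions**

1. We prove that, unless the groups are identically distributed, one redundant feature can steer the optimal matching arbitrarily close to any coupling.
2. We find the sharp order of the Lipschitz constant that this feature needs when the groups are close.
3. We show that recurrence is the only obstruction to making an invertible matching function exactly optimal, and we prove a counterpart for smooth encoders.
4. We characterize the classifiers that some encoder certifies exactly.

### 1.1 Related works and backgrounds

**Matching and fairness** OT maps are used for auditing in FlipTest (Black et al., 2020) and as substitutes for causal counterfactuals (De Lara et al., 2024). De Lara & Ganassali (2025) give conditions under which OT, quantile-preserving, triangular and counterfactual maps coincide in fixed coordinates. We let the coordinates vary. The resulting manipulation is a form of fairwashing (Aïvodji et al., 2019) that leaves the model untouched.

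**Learning the transport cost** Ground metric learning and inverse OT fit costs to data (Cuturi & Avis, 2014; Stuart & Wolfram, 2020). Chapel et al. (2025) construct couplings by sorting along a learned scalar feature. Abdelgalil & Georgiou (2026) express diffeomorphisms as *compositions* of OT maps, whereas our question concerns *conjugates* of one OT map. To our knowledge, the matchings attainable with a shared encoder have not been determined.

**Gradient-like dynamics** Smale (1961) and Bárta et al. (2012) give conditions under which a flow is a gradient flow for some Riemannian metric. Theorem 3.6 is an analogue for maps and convex potentials. Our proofs borrow the Hopf decomposition (Aaronson, 1997), time functions of attractor–repeller pairs (Conley, 1978), approximation by permutations (Lax, 1971), and approximation by diffeomorphisms (Brenier & Gangbo, 2003).

### 1.2 Preliminaries

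**Notations** Let $\mathcal X=[0,1]^d$. Group $s\in\{0,1\}$ has input distribution $\mathcal P_s$ with density $p_s$, and $\mathcal X_s=\{p_s>0\}$. A model $f$ is a pair of bounded Borel functions $f_s=f(\cdot,s)$.

Let $\Pi$ be the set of couplings of $\mathcal P_0$ and $\mathcal P_1$, and let $W_q$ be the $q$-Wasserstein distance. A *matching function* is a map $T$ with $T_\#\mathcal P_0=\mathcal P_1$. We identify it with the coupling on its graph, and call it *invertible* if it is injective outside a null set.

**Fairness measures** Strong demographic parity is measured by $\Delta\mathrm{WDP}(f)=W_1(f_{0\#}\mathcal P_0,f_{1\#}\mathcal P_1)$. A model is *perfectly fair* if this is zero. The Matched Demographic Parity (MDP) along a coupling $\pi$ is
$$\Delta(f,\pi)=\int|f_0(x)-f_1(y)|\,d\pi(x,y).$$
We study FTM at the population level, with exact OT.

## 2 MATCHED DEMOGRAPHIC PARITY UNDER AN ENCODER

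An **encoder** is a bounded Borel map $\Phi:\mathcal X\to\mathbb R^m$ that is injective outside a $(\mathcal P_0+\mathcal P_1)$-null set. We write $(x,\phi)$ for the encoder that appends a feature $\phi(x)$ to the input. Define
$$\Pi_\Phi=\operatorname*{arg\,min}_{\pi\in\Pi}\int\|\Phi(x)-\Phi(y)\|^2d\pi,\qquad \Delta\mathrm{MDP}_\Phi(f)=\sup_{\pi\in\Pi_\Phi}\Delta(f,\pi).$$
We say that $T$ is *the OT map of* $\Phi$ if $\Pi_\Phi=\{T\}$, and that $\Phi$ *certifies* $f$ if $\Delta\mathrm{MDP}_\Phi(f)=0$.

**Proposition 2.1.** *For every encoder $\Phi$:*

1. *$\Delta\mathrm{WDP}(f)\le\Delta\mathrm{MDP}_\Phi(f)$.*
2. *If $\mathcal P_0=\mathcal P_1$, the OT map of $\Phi$ is the identity.*
3. *If $\|x-y\|\le\|\Phi(x)-\Phi(y)\|\le L\|x-y\|$ for all $x,y$, then every $\pi\in\Pi_\Phi$ satisfies $\int\|x-y\|^2d\pi\le L^2W_2^2(\mathcal P_0,\mathcal P_1)$.*

The first claim holds because a coupling of inputs induces a coupling of predictions. The other two follow by comparison with the identity and with the ordinary OT map.

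## 3 GROUP FAIRNESS THROUGH A CHOSEN ENCODER

### 3.1 An example of a problematic encoder

We give the problematic model of Anonymous (n.d., Section 3.1) a second input. Fix $0<\epsilon\le1/2$. In group $s$, let $x_1\sim\mathrm{Unif}(0,1/2)+\epsilon s$ and $x_2\sim\mathrm{Unif}(0,1)$ be independent, and put
$$\hat f(x,s)=(1-2s)\operatorname{sign}(2x_2-1).$$
This model is perfectly fair but applies opposite rules to the two groups. The ordinary OT map, $x\mapsto(x_1+\epsilon,x_2)$, exposes it: every matched pair receives opposite predictions.

Now take the smooth embedding
$$\Phi(x)=\Big(\frac{x_1}{\epsilon},\ (2x_2-1)\cos\frac{\pi x_1}{\epsilon},\ (2x_2-1)\sin\frac{\pi x_1}{\epsilon}\Big).$$
The matching function $T(x)=(x_1+\epsilon,1-x_2)$ satisfies $\Phi(Tx)=\Phi(x)+(1,0,0)$. Translations are uniquely optimal by Jensen's inequality, so $T$ is the OT map of $\Phi$. Since $\hat f_1\circ T=\hat f_0$, this encoder certifies $\hat f$, however small $\epsilon$ is.

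### 3.2 One redundant feature controls the matching

The example relies on a symmetry. The next theorem needs only that the groups differ.

**Theorem 3.1** (Every matching is approachable)**.** *Suppose $\mathcal P_0\ne\mathcal P_1$. For every $\gamma\in\Pi$ and $\eta>0$, there is a polynomial $\phi$ such that*
$$W_1(\pi,\gamma)\le\eta\quad\text{for all }\pi\in\Pi_{(x,\phi)}.$$
*If $d\ge2$, the encoder can instead be a smooth diffeomorphism of $\mathcal X$ that is the identity near the boundary.*

**Corollary 3.2.** *Suppose $\mathcal P_0\ne\mathcal P_1$. Over either family of encoders in Theorem 3.1, the values of $\Delta\mathrm{MDP}_\Phi(f)$ are dense in*
$$\big[\Delta\mathrm{WDP}(f),\ \max_{\gamma\in\Pi}\Delta(f,\gamma)\big].$$

Thus every model with $\Delta\mathrm{WDP}(f)<\delta$ satisfies the FTM constraint at level $\delta$ under some encoder. In the other direction, only constant models are certified by all encoders, as one sees by taking $\gamma=\mathcal P_0\otimes\mathcal P_1$.

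### 3.3 The required Lipschitz constant

Proposition 2.1 and Theorem 3.1 show a discontinuity at $\mathcal P_0=\mathcal P_1$. To locate the transition, fix $\mathcal P_0$ and let $\mathcal P_1$ approach it as follows.

**(C)** We have $\kappa^{-1}\le p_0\le\kappa$ and $p_1=p_0+\epsilon g_\epsilon$, where $g_\epsilon$ converges uniformly as $\epsilon\downarrow0$ to a continuous function $g\not\equiv0$.

**Theorem 3.3** (Sharp threshold)**.** *Assume (C).*

1. *There is $C$ such that, for all small $\epsilon$ and all Lipschitz $\phi$, every $\pi\in\Pi_{(x,\phi)}$ satisfies $\int\|x-y\|^2d\pi\le C(1+\mathrm{Lip}(\phi)^2)\epsilon^2$.*
2. *For every coupling $\gamma$ of $\mathcal P_0$ with itself and every $\eta>0$, there is $K$ with the following property. For all small $\epsilon$, some smooth $\phi$ with $\mathrm{Lip}(\phi)\le K/\epsilon$ has $W_1(\pi,\gamma)\le\eta$ for all $\pi\in\Pi_{(x,\phi)}$.*

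*Consequently, if $f_0$ and $f_1$ have the same law under $\mathcal P_0$, then*
$$\inf_{\mathrm{Lip}(\phi)\le L_\epsilon}\Delta\mathrm{MDP}_{(x,\phi)}(f)\longrightarrow\begin{cases}\int|f_0-f_1|\,d\mathcal P_0&\text{if }\epsilon L_\epsilon\to0,\\[2pt]0&\text{if }\epsilon L_\epsilon\to\infty.\end{cases}$$

Below the threshold, MDP measures the full difference in treatment between individuals with identical inputs. Above it, one feature can hide all of this difference.

### 3.4 Exact characterizations

**Matching functions** We iterate an invertible matching function for as long as the orbit stays in $\mathcal X_0$. A set $A\subset\mathcal X_0$ is *recurrent* if, for every Borel $B\subset A$, almost every point of $B$ returns to $B$. We call $T$ **acyclic** if $Tx=x$ almost everywhere on every recurrent set.

**Theorem 3.4** (Optimal matchings)**.** *For an invertible matching function $T$, the following are equivalent.*

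1. *$T\in\Pi_\Phi$ for some encoder $\Phi$.*
2. *$T$ is acyclic.*
3. *$T$ is the OT map of a one-dimensional encoder.*

In particular, the ordinary OT map in any dimension is quantile matching along a single measurable feature.

**Classifiers** Let $f$ be perfectly fair and take finitely many values. A nonnegative function $h$ on the prediction values of positive probability is **balancing** if
$$h(f_0)\,\mathcal P_0=h(f_1)\,\mathcal P_1.$$
Denote this common measure by $m_h$. In words, reweighting individuals according to their predictions makes the two groups identical.

**Theorem 3.5** (Certifiable classifiers)**.** *A perfectly fair, finite-valued model is certified by some encoder if and only if $f_0=f_1$ holds $m_h$-almost everywhere for every balancing $h$. In that case the encoder can be taken one-dimensional.*

A nonzero balancing function forces $p_1/p_0$ to be constant on a set of positive measure. Hence, for two distinct positive analytic densities, *every* perfectly fair classifier can be certified exactly.

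The obstruction can nevertheless occur when $\mathcal P_0\neq\mathcal P_1$. Take the model $\hat f$ and $a\in(0,1)\setminus\{1/2\}$. Let $p_s$ equal $2a$ where $\hat f_s=1$ and $2(1-a)$ elsewhere. Then $h(1)=1/a$, $h(-1)=1/(1-a)$ is balancing, so the infimum in Corollary 3.2 is not attained.

**Smooth encoders** A fixed point $p$ is *nonresonant* if the eigenvalues of $DT(p)$ satisfy $\lambda_i\ne\prod_j\lambda_j^{k_j}$ for all $i$ and all nonnegative integers $k_j$ with $\sum_jk_j\ge2$.

**Theorem 3.6** (Smooth realization)**.** *Suppose $\mathcal P_0$ has full support and the matching function $T$ is a $C^\infty$ diffeomorphism of $\mathcal X$ whose fixed points are nonresonant. Then $T$ is the OT map of a smooth embedding into some $\mathbb R^m$ if and only if both of the following hold.*

1. *Some continuous function $u$ satisfies $u(Tx)>u(x)$ whenever $Tx\ne x$.*
2. *At every fixed point, $DT$ is diagonalizable with positive eigenvalues.*

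Both conditions survive all sufficiently small perturbations of $T$ supported outside a given neighborhood of the fixed points. For $d\ge2$, the property of being a gradient in the original coordinates does not.

### 3.5 Closely related approaches

**Fairness assessment** FlipTest examines the individuals whose prediction changes under the OT map. Consider a binary classifier with acceptance rate $a$ in both groups, where $\mathcal P_0\ne\mathcal P_1$. By Corollary 3.2, one appended feature can bring the flipped fraction arbitrarily close to any value in $[0,2\min(a,1-a)]$.

**Counterfactual fairness** A structural counterfactual is unaffected by an invertible relabeling of the inputs. Theorem 3.1 shows that its agreement with the OT map depends on the coordinates. This resembles the non-identifiability of nonlinear independent component analysis (Hyvärinen & Pajunen, 1999), where twisting maps also provide examples.

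## 4 CONCLUDING REMARKS

For distinct groups, the protection that FTM adds to demographic parity comes from the choice of geometry. Requiring the encoder to be smooth, lossless and blind to the sensitive attribute does not preserve it. This does not contradict the guarantees of FTM, which refer to a fixed geometry. It suggests that an auditor should either fix the encoder or bound its distortion, and Theorem 3.3 gives the scale of that bound.

We have not optimized the constant $K$. The encoders in Theorems 3.4 and 3.5 are only measurable, and we leave exact certification of general real-valued scores open.

## A THEORETICAL TOOLS

### A.1 Known results

**(K1)** A coupling of compactly supported measures on $\mathbb R^m$ is optimal for the quadratic cost if and only if it is concentrated on the subdifferential of a finite convex function. For $m=1$, the monotone coupling is the only optimizer (Villani, 2003, Chapter 2).

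**(K2)** Given two atomless probability measures, every measurable set can be halved simultaneously for both (Lyapunov, 1940). Repeated halving gives a function that is uniform under both. Hence there is a map that has, under both measures, any prescribed law on a standard Borel space.

**(K3)** If two densities on $\mathcal X$ are bounded below by $c>0$, their $W_2$ distance is at most $C(c)$ times their $L^2$ distance (Santambrogio, 2015, Section 5.5.2, with the Poincaré inequality).

**(K4)** Near a nonresonant fixed point, a $C^\infty$ diffeomorphism is $C^\infty$-conjugate to its derivative (Sternberg, 1958).

Throughout, $\iota:\mathcal X\to(0,1)$ is a Borel injection and $\mathcal N$ is the standard normal distribution function. We put $\varrho(t)=\mathcal N(\mathcal N^{-1}(t)+1)$, which is an increasing homeomorphism of $[0,1]$.

### A.2 A technical lemma

**Lemma A.1.** *Fix a finite measure $\mu$, bounded Borel maps $F,F'$ and $q\in\{1,2\}$. The function $\pi\mapsto\|F(x)-F'(y)\|_{L^q(\pi)}$ is weakly continuous on the compact set of probability measures whose marginals are at most $\mu$.*

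*Moreover, if $\Phi_n\to\Phi$ in $L^2(\mathcal P_0+\mathcal P_1)$ and $\Pi_\Phi=\{\pi^\star\}$, then $\sup_{\pi\in\Pi_{\Phi_n}}W_1(\pi,\pi^\star)\to0$.*

*Proof.* Changing $F$ and $F'$ changes the function by at most the sum of the $L^q(\mu)$ norms of the changes, uniformly in $\pi$. Approximation by continuous maps gives continuity. The same bound shows that the costs of $\Phi_n$ converge uniformly on the compact set $\Pi$ to the cost of $\Phi$. Every limit of minimizers is therefore $\pi^\star$. □

## B PROOFS OF MAIN THEOREMS

We begin with Theorems 3.4 and 3.5, which are used to prove Theorem 3.1.

### B.1 Proof of Theorem 3.4

Both $T$ and $T^{-1}$ preserve Lebesgue null sets. After deleting a null union of orbits, we may regard $T$ as a Borel bijection $\mathcal X_0\to\mathcal X_1$. Clearly 3 implies 1.

**(1 ⇒ 2)** By (K1), there is a convex $\Gamma$ with $\Phi(Tx)\in\partial\Gamma(\Phi(x))$ almost everywhere. Put $u=\Gamma\circ\Phi-\|\Phi\|^2/2$. The subgradient inequality gives
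$$u(Tx)-u(x)\ge\tfrac12\|\Phi(Tx)-\Phi(x)\|^2.\tag{1}$$
The sets $B_q=\{u\le q<u\circ T\}$, $q\in\mathbb Q$, therefore cover almost all points that move. Since $u$ is nondecreasing along orbits, almost no point of $B_q$ returns to $B_q$. Thus a recurrent set meets each $B_q$ in a null set.

**(2 ⇒ 3)** Let $Z$ be $\mathcal X_0\cup\mathcal X_1$ with the fixed points removed. Call a set *wandering* if it meets each orbit at most once.

Every $A\subset Z$ of positive measure contains a wandering set of positive measure. Indeed, $A\setminus\mathcal X_0$ is wandering, because orbits end there. If this set is null, acyclicity provides $B\subset A$ whose non-returning points have positive measure, and those points form a wandering set.

Take a maximal family of wandering sets of positive measure such that no orbit meets two of them. The family is countable. Its union $W$ is wandering and meets almost every orbit in $Z$. Hence almost every $x\in Z$ is uniquely of the form $T^kw$ with $w\in W$ and $k\in\mathbb Z$. Define
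$$\phi(T^kw)=\mathcal N(k+\iota(w)),\qquad \phi(x)=-\iota(x)\ \text{ if }Tx=x.$$
This is an encoder. Extending $\varrho$ by the identity on negative numbers, we have $\phi\circ T=\varrho\circ\phi$. Since $\varrho$ is increasing, (K1) gives $\Pi_\phi=\{T\}$. □

### B.2 Proof of Theorem 3.5

**Necessity** Suppose $\pi\in\Pi_\Phi$ satisfies $f_0(x)=f_1(y)$, and let $h$ be balancing. Both marginals of $h(f_0(x))\pi$ equal $m_h$. By (K1), this measure is optimal between its marginals, so its cost is zero. It is therefore concentrated on the diagonal, and $f_0=f_1$ holds $m_h$-almost everywhere.

**Sufficiency** By Theorem 3.4, it suffices to find an acyclic invertible matching function with $f_1\circ T=f_0$.

**(STEP 1) Reduction to finitely many cells.** Balancing functions form a convex cone, so one of them, $h^\star$, has maximal support. On the set where $m_{h^\star}$ has positive density, $f_0=f_1$ by hypothesis, and hence $p_0=p_1$. Let $T$ be the identity there.

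If any mass remains, remove this set and renormalize. By maximality, zero is now the only balancing function. Let $\lambda$ be the common law of the predictions.

Partition $\mathcal X_0\cup\mathcal X_1$ into finitely many cells of positive measure on which $f_0$, $f_1$ and the indicators of $\mathcal X_0,\mathcal X_1$ are constant. Put $\alpha_c=\mathcal P_0(c)$ and $\beta_c=\mathcal P_1(c)$.

The signed measures $h(f_0)\mathcal P_0-h(f_1)\mathcal P_1$ lie in a finite-dimensional space. We can therefore refine the partition so that each nonzero one has nonzero mass on some cell. Then, for $h\ge0$,
$$h(f_0(c))\alpha_c=h(f_1(c))\beta_c\ \text{ for all }c\quad\Longrightarrow\quad h=0.\tag{2}$$

**(STEP 2) A matching on paths.** Let $\mathbb Q_c$ be the law of the following random path of cells $(c_j)$, with $c_0=c$ and independent future and past.

- Going forward from $c$, stop if $\alpha_c=0$. Otherwise choose $c'$ with $f_1(c')=f_0(c)$, with probability $\beta_{c'}/\lambda(f_0(c))$.
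- Going backward from $c$, stop if $\beta_c=0$. Otherwise choose $c'$ with $f_0(c')=f_1(c)$, with probability $\alpha_{c'}/\lambda(f_1(c))$.

Put $\mathbb P_0=\sum_c\alpha_c\mathbb Q_c$ and $\mathbb P_1=\sum_c\beta_c\mathbb Q_c$. A pair $(c,c')$ with $f_0(c)=f_1(c')$ has probability $\alpha_c\beta_{c'}/\lambda(f_0(c))$, both as $(c_0,c_1)$ under $\mathbb P_0$ and as $(c_{-1},c_0)$ under $\mathbb P_1$. Given this pair, the rest of the path has the same law in both cases. The left shift $\theta$ therefore sends $\mathbb P_0$ to $\mathbb P_1$.

**(STEP 3) The shift has no recurrence.** An infinite future almost surely enters a closed irreducible class of the forward chain. Let $e$ be the stationary law of that class, and put
$$h(v)=\frac1{\lambda(v)}\sum_{c:\,f_0(c)=v}e_c.$$
Stationarity gives $e_c=h(f_1(c))\beta_c$ for every cell. Hence $f_0(c)$ and $f_1(c)$ both have law $h\lambda$ under $e$. Also, $e'_c=h(f_0(c))\alpha_c$ is a probability vector. It follows that
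$$\sum_ce_c\log\frac{\alpha_c}{\beta_c}=\sum_ce_c\log\frac{h(f_0(c))\alpha_c}{h(f_1(c))\beta_c}=-\mathrm{KL}(e\,\|\,e')<0,$$
where the inequality is strict by (2). By symmetry, $\log(\beta_c/\alpha_c)$ has negative mean on every closed class of the backward chain.

On a doubly infinite path, define $H_j$ up to a constant by $H_j-H_{j-1}=\log(\alpha_{c_j}/\beta_{c_j})$. By the ergodic theorem for finite chains, $H_j\to-\infty$ in both directions, almost surely.

Mark the first index of a path if it has one, and otherwise its last index if it has one. On a doubly infinite path, mark the smallest maximizer of $H_j$. Let $\tau$ be minus the marked index. Then $\tau\circ\theta=\tau+1$.

**(STEP 4) Transfer to the input space.** Apply (K2) on each cell $c$, with target law $\mathbb Q_c\otimes\mathrm{Unif}(0,1)$. The first coordinate assigns a path $\omega(x)$ to each input, and $\omega_\#\mathcal P_s=\mathbb P_s$ for both $s$. The second coordinate shows that the conditional laws of $\mathcal P_s$ given $\omega$ are atomless.

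Let $U_s(x)$ be the conditional distribution function of $\iota$ given $\omega$ under $\mathcal P_s$, evaluated at $\iota(x)$. Up to null sets, $I_s=(\omega,U_s)$ is an isomorphism from $\mathcal P_s$ to $\mathbb P_s\otimes\mathrm{Unif}(0,1)$. Thus
$$T=I_1^{-1}\circ(\theta\times\mathrm{id})\circ I_0$$
is an invertible matching function with $\omega\circ T=\theta\circ\omega$.

Consecutive cells satisfy $f_1(c_1)=f_0(c_0)$, so $f_1\circ T=f_0$. Finally, no level set of $\tau\circ\omega$ is revisited, so $T$ is acyclic. □

### B.3 Proofs of Theorem 3.1 and Corollary 3.2

Partition $\mathcal X$ into cubes $Q_a$ of diameter at most $\eta$, and let $A_s=\{a:\mathcal P_s(Q_a)>0\}$. For $(a,b)\in A_0\times A_1$, put
$$\gamma_{ab}=(1-\eta)\gamma(Q_a\times Q_b)+\eta\,\mathcal P_0(Q_a)\mathcal P_1(Q_b)>0.$$

We construct an auxiliary classifier $\tilde f$ with values in $A_0\times A_1$. By (K2), each $Q_a$ carries two variables that are independent and uniform under both conditional group distributions, whenever these are defined.

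- If $a\in A_0$, use the first variable to set $\tilde f_0=(a,b)$ with probability $\gamma_{ab}/\mathcal P_0(Q_a)$.
- If $a\in A_1$, use the second to set $\tilde f_1=(a',a)$ with probability $\gamma_{a'a}/\mathcal P_1(Q_a)$.

Both predictions have law $(\gamma_{ab})$. Let $h$ be balancing. For $a\in A_0\cap A_1$, evaluating $m_h$ on the part of $Q_a$ with given $b$ and $a'$ yields
$$h(a,b)\mathcal P_0(Q_a)=h(a',a)\mathcal P_1(Q_a)\qquad(a'\in A_0,\ b\in A_1).$$
Rows of $h$ indexed by $A_0\setminus A_1$ vanish, as do columns indexed by $A_1\setminus A_0$. Every row and every column is therefore constant, so $h$ is constant. Since $\mathcal P_0\ne\mathcal P_1$, we get $h=0$.

Theorem 3.5 gives a scalar encoder $\phi$ that certifies $\tilde f$. Its unique optimal coupling $\pi^\star$ satisfies $\pi^\star(Q_a\times Q_b)=\gamma_{ab}$, so $W_1(\pi^\star,\gamma)\le C_d\eta$.

Choose polynomials $q_n\to\phi$ in $L^2(\mathcal P_0+\mathcal P_1)$. The encoders $(x/n,q_n)$ converge to $(0,\phi)$ and have the same optimal couplings as $(x,nq_n)$. Lemma A.1 proves the first assertion, after rescaling $\eta$.

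Now let $d\ge2$. Rescale $\phi$ into $[1/4,3/4]$ and put $\Phi=(\phi,\frac12,\dots,\frac12)$. By Lemma A.1, it suffices to approximate $\Phi$ in $L^2$ by diffeomorphisms.

Approximate it first by a continuous map into the open cube. Choose finitely many small disjoint closed balls in the open cube that carry almost all the mass. Choose distinct target points near the images of their centers. Since $d\ge2$, a diffeomorphism compactly supported in the open cube sends the centers to these targets. Precomposing with one that contracts each ball close to its center gives the approximation.

For the corollary, $\gamma\mapsto\Delta(f,\gamma)$ is affine and, by Lemma A.1, continuous on $\Pi$. Its minimum is $\Delta\mathrm{WDP}(f)$, because every coupling of predictions lifts to a coupling of inputs. Now apply Theorem 3.1. □

### B.4 Proof of Theorem 3.3

Part 1 follows from Proposition 2.1 and (K3).

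For part 2, we represent $\gamma$ by a cyclic label. We then use the small difference between the groups to build a clock that advances by one under a matching, and combine label and clock in one feature. Below, $C$ depends only on $d$ and $\kappa$, and $\epsilon$ is small enough that $\mathcal P_1\le2\mathcal P_0$.

**(STEP 1) A cyclic label.** Partition $\mathcal X$ into cubes $Q_a$ of diameter at most $\eta$. Approximate the matrix $\gamma(Q_a\times Q_b)$ within $\eta$ in $\ell^1$ by a positive rational probability matrix $(n_{ab}/N)$ whose row sums equal the corresponding column sums.

The directed multigraph with $n_{ab}$ edges from $a$ to $b$ has an Euler circuit $(a_j)_{j\in\mathbb Z/N}$. Since $\mathcal P_0$ is atomless, there is a Borel label $J:\mathcal X\to\mathbb Z/N$ that is exactly uniform under $\mathcal P_0$ and satisfies $\mathcal P_0\{x\notin Q_{a_{J(x)}}\}\le\eta$. Hence, for $\pi\in\Pi$,
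$$\pi\{J(y)\ne J(x)+1\}\le\eta\quad\Longrightarrow\quad W_1(\pi,\gamma)\le C\eta.\tag{3}$$
Fix $\xi>0$, small in terms of $N$ and $\eta$.

**(STEP 2) A phase almost independent of the label.** Since $\int g=0$ and $g\not\equiv0$, the set $\{g>0\}$ has interior. Choose a smooth $\chi:\mathcal X\to[0,1]$ supported there and equal to one on a small cube.

For an integer $M$, let $w(x)=\operatorname{dist}(Mx_1,2\mathbb Z)$. As $M\to\infty$, the law of $(J,w)$ under $\mathcal P_0$ converges in total variation to the product of uniform laws. Indeed, on $\{J=j\}$ the density of $w$ is a Riemann sum of the density of $x_1$. These sums converge in $L^1$ for continuous densities, and hence for all integrable ones.

Fix $M$ so that this distance is below $\xi/2$ and $w$ takes every value of $[0,1]$ on the small cube. Put
$$w_t=w+t\chi w(1-w).$$
On each slab $i/M\le x_1\le(i+1)/M$ and for small $t$, the map $x\mapsto(w_t,x_2,\dots,x_d)$ is a diffeomorphism onto $\mathcal X$. It converges in $C^1$ to an affine map as $t\to0$. So, for small $t>0$, the law of $(J,w_t)$ is within $\xi$ of the product law, and $w_t$ has a density between $1/(2\kappa)$ and $2\kappa$.

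For each $v\in(0,1)$, the integral $\int g\,\mathbf 1\{w_t\le v\}\,dx$ is strictly decreasing in $t$. It therefore vanishes for at most one $t$. By Fubini's theorem, we can fix a small $t$ for which it is nonzero for almost every $v$.

Let $z$ be $w_t$ composed with its distribution function under $\mathcal P_0$, which is bi-Lipschitz. Then $z$ is Lipschitz and uniform under $\mathcal P_0$. Under $\mathcal P_1$, its distribution function is $v+\epsilon R_\epsilon(v)$. Here $R_\epsilon$ converges uniformly to a continuous function $R$ that is nonzero almost everywhere.

**(STEP 3) A clock.** Let $Z'$ have the law of $z$ under $\mathcal P_1$. Then $Z=Z'+\epsilon R_\epsilon(Z')$ is uniform. For $r>0$, choose $H$ with $H'=-R/(R^2+r)$. Uniformly as $\epsilon\to0$,
$$\frac{H(Z')-H(Z)}{\epsilon}=\frac{R(Z')^2}{R(Z')^2+r}+o(1).$$

Given $(Z,Z')$, draw $X$ from $\mathcal P_0(\cdot\mid z=Z)$ and $Y$ from $\mathcal P_1(\cdot\mid z=Z')$, coupling $J(X)+1$ and $J(Y)$ maximally. By Step 2, both conditional label laws are on average within $C\xi$ of uniform when $\epsilon$ is small.

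Fix $r$ small, independently of $\epsilon$, and put $\tau=H(z)/\epsilon$. For all small $\epsilon$,
$$\mathbb E(\tau(Y)-\tau(X)-1)^2\le\xi,\qquad \mathbb P\{J(Y)\ne J(X)+1\}\le C\xi.\tag{4}$$
By averaging over shifts in $[0,1]$, we can add a constant to $\tau$ so that also
$$(\mathcal P_0+\mathcal P_1)\{\operatorname{dist}(\tau,\mathbb Z)\le\xi^{1/3}\}\le4\xi^{1/3}.\tag{5}$$

**(STEP 4) The feature.** Consider the integer-valued function
$$\psi^\circ=N\lfloor\tau\rfloor+\big((J-\lfloor\tau\rfloor)\bmod N\big).$$
The equality $\psi^\circ(y)=\psi^\circ(x)+N$ holds exactly when both $\lfloor\tau\rfloor$ and $J$ advance by one. By (4), (5) and Chebyshev's inequality, it fails for $(X,Y)$ with probability at most $C\xi^{1/3}$. Since $|\psi^\circ-N\tau|\le N$, using (4) again gives
$$\mathbb E\big(\psi^\circ(Y)-\psi^\circ(X)-N\big)^2\le CN^2\xi^{1/3}.\tag{6}$$

Write $\psi^\circ=N\tau+\sum_j\mathbf 1\{J=j\}\,b_j(\tau)$. Each $b_j$ is $N$-periodic, bounded by $N$, and affine between consecutive integers. Make $b_j$ Lipschitz by interpolating within distance $\xi^{1/3}$ of the integers. Replace the indicators by smooth functions whose $L^2(dx)$ errors sum to at most $\xi$.

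Neither replacement depends on $\epsilon$. After mollifying, we obtain a smooth $\psi$ with
$$\mathrm{Lip}(\psi)\le K'/\epsilon,\qquad \|\psi-\psi^\circ\|^2_{L^2(\mathcal P_0+\mathcal P_1)}\le CN^2\xi^{1/3},\tag{7}$$
where $K'$ is independent of $\epsilon$ and the second bound uses (5).

Set $\phi=\psi/\xi$. The mean of $\psi(y)-\psi(x)$ is the same under all couplings. Every $\pi\in\Pi_{(x,\phi)}$ therefore also minimizes
$$\int\Big[\xi^2\|x-y\|^2+\big(\psi(y)-\psi(x)-N\big)^2\Big]d\pi.$$
Comparing with $(X,Y)$ and using (6) and (7), we get
$$\int\big(\psi^\circ(y)-\psi^\circ(x)-N\big)^2d\pi\le CN^2\xi^{1/3}.$$
The integrand is at least one whenever $J(y)\ne J(x)+1$. Choosing $\xi$ with $CN^2\xi^{1/3}\le\eta$ and applying (3) proves part 2, after rescaling $\eta$.

**The two limits** If $\epsilon L_\epsilon\to0$, part 1 shows that all optimal couplings converge uniformly to the diagonal coupling of $\mathcal P_0$. If $\epsilon L_\epsilon\to\infty$, apply part 2 to a coupling $\gamma$ with $\Delta(f,\gamma)=0$. In both cases, Lemma A.1 with $\mu=2\mathcal P_0$ gives the stated limit. □

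### B.5 Proof of Theorem 3.6

For a map $\Psi$ and a real function $a$, define the gap
$$G(x,x')=a(x)-a(x')-\langle\Psi(Tx'),\Psi(x)-\Psi(x')\rangle.$$
For $\pi\in\Pi$, the integral $2\int G(x,T^{-1}y)\,d\pi$ equals the cost of $\pi$ minus the cost of $T$ under $\Psi$. Hence $T$ is uniquely optimal if $G>0$ off the diagonal. Gaps add when maps are concatenated.

**Necessity** Take $\Gamma$ from (K1), and put $\Psi=\Phi$ and $a=\Gamma\circ\Phi$. By full support and continuity, $G\ge0$ and (1) hold everywhere. This gives condition 1. Moreover,
$$0\le G(x,x')+G(x',x)=\langle\Phi(Tx)-\Phi(Tx'),\Phi(x)-\Phi(x')\rangle=O(\|x-x'\|^2).$$
It follows that $da=\langle\Phi\circ T,d\Phi\rangle$. The matrix $D\Phi^\top D(\Phi\circ T)$ is symmetric because this form is closed, and positive semidefinite by the last display.

At a fixed point, the matrix equals $(D\Phi^\top D\Phi)\,DT$ and is invertible. So $DT$ is a product of two positive definite matrices, which gives condition 2.

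**Sufficiency** Nonresonance excludes the eigenvalue $1$, so there are finitely many fixed points. Adding to $u$ a small function that is constant near each fixed point, we may assume that $u$ takes distinct values at them. Call these values *critical*. Along every orbit, $u$ tends to a critical value in each time direction.

**(STEP 1) Smooth clocks.** For a noncritical $c$, let $V_c$ be the open set of points whose orbit has $u$-values on both sides of $c$. It contains the compact set $\{|u-c|\le\delta\}$ for small $\delta$. Take any smooth $\chi$ that equals $\mathbf 1\{u>c\}$ outside a compact subset of $V_c$. On $V_c$, put
$$\tau=\sum_{k\le0}\chi\circ T^k-\sum_{k\ge1}(1-\chi\circ T^k).$$
Off $V_c$, put $\tau=\pm\infty$ according to the sign of $u-c$. Then $\tau\circ T=\tau+1$. We call $\phi=\mathcal N(\tau)$ a *clock*. It satisfies $\phi\circ T=\varrho\circ\phi$.

To see that clocks are smooth, let $n(x)$ be the least integer $k$ with $u(T^kx)>c$. This function is locally bounded on $V_c$, and $n\circ T=n-1$. Thus $\tau=-n+O(1)$, and only terms with $|k-n(x)|\le C$ contribute to derivatives at $x$.

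Derivatives of $T^k$ of any fixed order grow at most exponentially in $|k|$. So derivatives of $\tau$ grow at most exponentially in $|\tau|$. As $x$ approaches a point outside $V_c$, $\tau(x)$ tends to the infinite value assigned there. Gaussian decay then makes every derivative of $\phi$ tend to zero, so $\phi$ is smooth on $\mathcal X$.

**(STEP 2) Separating points.** Two fixed points are separated by a clock whose level lies between their critical values.

A non-fixed point $x$ lies in some $V_c$. A clock at that level separates $x$ from the rest of its orbit and from the complement of $V_c$. Any other orbit misses a small neighborhood $O$ of $x$, which we may take disjoint from all its nonzero iterates. Adding to $\chi$ a function supported in $O$ adds that function to $\tau$ on $O$ and leaves the other orbit unaffected. Hence clocks separate $x$ from every other point, and their differentials at $x$ span $\mathbb R^d$.

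Choose one level $c$ between each pair of consecutive critical values. The union $E$ of the sets $\{u\le c\le u\circ T\}$ is compact, contains no fixed point, and meets every non-fixed orbit. By compactness, finitely many clocks form an immersion at all points of $E$. Finitely many more separate all remaining distinct pairs in $E\times\mathcal X$ and all pairs of fixed points.

These properties propagate along orbits because $\phi\circ T=\varrho\circ\phi$. The chosen clocks therefore form an injective map $\Phi^1=(\phi_i)$ that is an immersion away from the fixed points.

With $a^1=\sum_i\int_0^{\phi_i}\varrho$, the gap $G^1$ is a sum of Bregman divergences of a strictly convex function. It is positive off the diagonal. Near $(x_0,x_0)$ with $x_0$ not fixed, it is at least a positive multiple of $\|x-x'\|^2$. This is because $\varrho'>0$ on $(0,1)$, while clocks with value $0$ or $1$ have zero differential.

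**(STEP 3) Coordinates at the fixed points.** By (K4) and condition 2, each fixed point $p$ has a chart $\zeta_p$ with $\zeta_p\circ T=\Lambda_p\zeta_p$, where $\Lambda_p$ is positive diagonal. At a boundary point, we first extend $T$ smoothly to a neighborhood.

Choose smooth $\Psi_0$ and $a^2$ that equal $\zeta_p$ and $\frac12\zeta_p^\top\Lambda_p\zeta_p$, respectively, near each $p$. The one-form $da^2-\langle\Psi_0\circ T,d\Psi_0\rangle$ vanishes near the fixed points.

By a partition of unity, this form is a finite sum $\sum_ib_i\,de_i$. Here $b_i$ and $e_i$ are supported in an open set $O_i$, away from the fixed points, such that $T^{-1}O_i$, $O_i$ and $TO_i$ are disjoint. Put $\Psi_i=e_i+b_i\circ T^{-1}$. Disjointness gives
$$(\Psi_i\circ T)\,d\Psi_i=b_i\,de_i.$$
Hence $\Psi=(\Psi_0,(\Psi_i)_i)$ satisfies $da^2=\langle\Psi\circ T,d\Psi\rangle$. By Taylor's theorem, its gap obeys $|G^2|\le C\|x-x'\|^2$. Near each $(p,p)$,
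$$G^2(x,x')=\tfrac12\big(\zeta_p(x)-\zeta_p(x')\big)^\top\Lambda_p\big(\zeta_p(x)-\zeta_p(x')\big)\ge0.$$

Outside these neighborhoods, Step 2 and compactness give $G^1\ge c'\|x-x'\|^2$ for some $c'>0$. For small $t>0$, the gap $G^1+t^2G^2$ of $\Phi=(\Phi^1,t\Psi)$ is therefore positive off the diagonal. This $\Phi$ is an injective immersion of a compact set, hence a smooth embedding, and $T$ is its OT map. □
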